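# Hidden Helix: Optimal Convergence Exponents for Model Mutation in Convex Federated Learning with Fixed Local Training

Claude

*Autonomous unpublished manuscript*

## Abstract

FedMut modifies Federated Learning (FL) by changing only the models that the server dispatches. This paper asks how fast any such method can converge at a constant local learning rate. We consider convex, $L$-smooth losses with globally bounded gradients, whose average is strongly convex around its minimizer. In each round, every client takes $E\ge2$ exact gradient steps of size $\eta\le1/(2EL)$. For losses with Lipschitz $p$-th derivatives, we construct two high-dimensional clients on which the error after $R$ rounds is $\Omega(R^{-2p/(p+1)})$. The bound holds for all deterministic servers when uploads are exact, and for all randomized servers when uploads carry arbitrarily small adversarial rounding errors. For $p=1,2,3$, a mutation strategy that reads individual uploads attains this rate up to logarithmic factors. The optimal dimension-free exponents in these three cases are therefore $1$, $4/3$ and $3/2$.

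## Introduction

In Federated Averaging (FedAvg) (McMahan et al. 2017), clients take several gradient steps between communications. On heterogeneous data, these steps cause client drift. At a constant learning rate, FedAvg can converge to the wrong point even with exact gradients (Li et al. 2020).

FedMut (Hu et al. 2024) leaves local training untouched and sends each client a different, mutated model. Its convergence theorem gives an error of order $1/R$ after $R$ rounds. That theorem uses a decaying learning rate, whereas the reported experiments use a constant one. Moreover, FedMut is only one mutation rule among many. This raises the question: *if local training is fixed, how fast can the best choice of dispatched models converge?*

An upload reveals only a sum of $E$ gradients. A component of the gradient that rotates and sums to zero over every $E$ steps is therefore invisible. Convexity charges for this rotation, because the gradient norm must keep falling while it lasts. We show that this price determines the optimal rate.

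Our results concern convex smooth losses with globally bounded gradients and a locally strongly convex average. They assume full participation, exact local gradients, $E\ge2$ and $\eta EL\le1/2$. The contributions are as follows:

- We prove that two high-dimensional clients can force an error of $\Omega(\kappa\eta G^2/R)$, where $\kappa$ is the condition number and $G$ bounds the gradients. This holds for all deterministic servers, and for all randomized servers under arbitrarily small adversarial rounding. In this setting, no mutation rule improves on the order $1/R$.
- In the same model, we prove the bound $\Omega(R^{-2p/(p+1)})$ for losses with Lipschitz $p$-th derivatives, for every $p$.
- We match these exponents for $p=1,2,3$ with a strategy that reads individual uploads. For $p=1$ and large $R$, the two bounds differ by a factor $O(E\log^3R)$.

## Preliminaries

### Problem Definition of Federated Learning

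The goal is to minimize $F=\frac1K\sum_{i=1}^Kf_i$ over $\mathbb R^d$. Local training on client $i$ is the map

$$\mathcal T_i=\phi_i^{E},\qquad \phi_i(w)=w-\eta\nabla f_i(w),$$

where the power denotes composition. Throughout, $E\ge2$ and $\tau:=\eta E\le1/(2L)$, where $L$ is the smoothness constant. The server cannot change $\eta$ or $E$.

In each round, the *server* sends an arbitrary model $w_i$ to each client $i$. It receives an upload within distance $\nu\|w_i\|$ of $\mathcal T_i(w_i)$. The rounding errors may be any function of the messages sent so far, and $\nu=0$ means exact uploads. After $R$ rounds, the server outputs $\hat w$. It knows all problem parameters and may use unlimited memory, computation and randomness. With these clients, FedMut is such a server for every mutation range and preference schedule.

### Related Work

Earlier work falls into three groups: bias analyses, lower bounds and correction methods.

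Bias analyses describe the limit of a given update rule. Li et al. (2020) show that FedAvg can stop at distance $\Omega(\eta(E-1))$ from the optimum. Charles and Konečný (2021) identify the surrogate objective that it minimizes on quadratics. Wang (2026) finds the exact trade-off between bias and conditioning for fixed, shared spectral filters. This last result is the closest to our question, but it excludes methods with persistent state.

Lower bounds for Local SGD (Glasgow, Yuan, and Ma 2022; Patel et al. 2026) concern one algorithm. Oracle lower bounds (Woodworth et al. 2018, 2021) cover general algorithms but give them individual gradients. With exact gradients and strong convexity, they cannot rule out linear convergence.

Among correction methods, SCAFFOLD (Karimireddy et al. 2020) changes the local update, and Richardson–Romberg extrapolation (Mangold et al. 2025) varies the learning rate. FedInit (Sun, Shen, and Tao 2023), like FedMut, changes the starting models.

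To our knowledge, none of this literature determines the best rate over all servers when local training is fixed.

Several of our tools are borrowed. Hiding a random subspace is standard in oracle complexity (Woodworth et al. 2018). Lemma 2 uses the smooth convex interpolation condition (Taylor, Hendrickx, and Glineur 2017), and Lemma 3 uses smooth maxima (Azagra 2013). Our helix is the standard two-level example of a geometric phase (Berry 1984). Interpolating far along an orbit and mapping back is a classical idea in fractional iteration (Szekeres 1958). The random truncation in Appendix B follows Rhee and Glynn (2015); see Asi et al. (2021) for related uses in optimization.

## The Hidden Helix Approach

### Motivation

Suppose that a client moves along a visible axis, while its gradient has a small hidden component of norm $\epsilon$. If this component cancels over $E$ steps from every starting position on a long stretch of the axis, uploads from that stretch reveal nothing about it. Yet it moves the minimizer of $F$ by order $\epsilon/\mu$, where $\mu$ is the strong convexity constant.

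The exponent can be guessed as follows. A Lipschitz $p$-th derivative forces the hidden component to extend a distance $r\approx\epsilon^{1/p}$ from the axis. Keeping the loss convex then consumes about $\epsilon r$ of the visible gradient per local training. Since gradients are bounded, the stretch can span about $\epsilon^{-(p+1)/p}$ local trainings. The server needs about that many rounds to find its end.

### Overview

The construction has three steps.

**Step 1 (Visible Motion).** Take a nonincreasing Lipschitz function $v:\mathbb R\to[G/4,G/2]$. Define $t$, $a$ and $c$ by

$$t(\theta)=\eta\int_0^\theta v,\qquad a(\theta)=\int_\theta^{\theta+1}v,\qquad c'(t(\theta))=-a(\theta),\qquad c(0)=0.$$

A gradient step on $c$ sends $t(\theta)$ to $t(\theta+1)$, so we call $\theta$ the *phase*. The function $c$ is convex because

$$c''(t(\theta))=\frac{v(\theta)-v(\theta+1)}{\eta\, v(\theta)}\ge0.\tag{1}$$

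**Step 2 (Hidden Rotation).** Identify $\mathbb C^2$ with $\mathbb R^4$, with real inner product $\langle\cdot,\cdot\rangle$ and Hermitian product $(\cdot,\cdot)$. Define the unit vector

$$u(\theta)=\Big(\sqrt{1-1/E}\;e^{2\pi i\theta/E},\ \sqrt{1/E}\;e^{2\pi i\theta(1/E-1)}\Big).$$

Under the weights $1-1/E$ and $1/E$, its two frequencies have mean zero and second moment at most $4\pi^2/E$. Using $|e^{ix}-1-ix|\le x^2/2$, we obtain

$$\begin{gathered}u(\theta+1)=e^{2\pi i/E}u(\theta),\qquad (u'(\theta),u(\theta))=0,\\ \|u'(\theta)\|\le\frac{2\pi}{\sqrt E},\qquad |(u(s),u(\theta))-1|\le\frac{20(s-\theta)^2}{E}.\end{gathered}\tag{2}$$

The first identity makes $E$ consecutive hidden gradients cancel. The second lets the loss be affine along the resulting hidden displacements, so the cancellation can be exact.

**Step 3 (Random Cutoff).** The rotation is switched off near the phases $\pm kE$. The index $k$ is uniform in $\{2,\dots,n+1\}$, where $n=16R$.

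### Implementation

**Hard Losses.** A *hiding family of amplitude $\epsilon$* consists of one function $v$ and functions $\Phi_k$ on $\mathbb R\times\mathbb C^2$, for $2\le k\le n+1$, with two properties. Here $z\in\mathbb C$.

- **(H1)** $\nabla\Phi_k(t(\theta),zu(\theta))=(-a(\theta),\epsilon u(\theta))$ if $|\theta|\le(k-1)E$ and $|z|\le\epsilon/L$. The same holds if $\theta=0$ and $|z|\le\epsilon/\mu$.
- **(H2)** $\nabla\Phi_k(t(\theta),0)=(-a(\theta),0)$ if $|\theta|\ge(k+1)E$.

Appendix A constructs convex hiding families for every smoothness order.

**Upstream Mutation.** The matching strategy estimates $\nabla f_i(w)$ from uploads alone. Each use of $\mathcal T$ below costs one round, and all clients are served in parallel.

**Algorithm 1: Upstream Mutation for One Client**

**Input:** target $w$; depth $n$; $\Lambda=\lceil\log_2(8ER^3)\rceil$.

1. Set $x_0\leftarrow w$ and $y\leftarrow w$.
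2. **for** $k=1,\dots,n$ **do**
3. &emsp; Set $x_k\leftarrow x_{k-1}$, then repeat $\Lambda$ times: $x_k\leftarrow x_{k-1}-(\mathcal T(x_k)-x_k)$.
4. **for** $m=1,\dots,n$, with $k=n+1-m$, **do**
5. &emsp; $y\leftarrow\mathcal T\Big(\big(1-\frac1m\big)y+\frac1m\big(x_k+\frac{x_{k-1}-x_k}{E}\big)\Big)$.
6. **return** $(w-y)/\eta$.

Lines 2–3 mutate against the client's latest update to find a trajectory that ends at $w$. Line 5 guesses the result of a single gradient step from $x_k$, averages this guess with the earlier ones, and lets the client carry the average forward. The final $y$ approximates $\phi(w)$. The server uses the average of the clients' estimates in projected gradient descent, as specified in Appendix B.

### Convergence Analysis

The analysis of FedMut assumes strong convexity and bounded gradients. These cannot both hold on all of $\mathbb R^d$, so we require strong convexity only locally and only of the average.

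**Assumption 1.** Each $f_i$ is convex and $L$-smooth.

**Assumption 2.** $\|\nabla f_i(w)\|\le G$ for all $w\in\mathbb R^d$.

**Assumption 3.** $F$ is $\mu$-strongly convex on a known ball $\mathcal W=\{\|w\|\le B\}$ that contains a global minimizer $w^\star$.

**Assumption 4.** The $p$-th derivative of each $f_i$ is $L_p$-Lipschitz in operator norm, where $L_1=L$.

Let $\kappa=L/\mu$ and $F^\star=F(w^\star)$. "Large $R$" means above a threshold that depends only on $p,L,L_p,\mu,G,\eta,E$. The positive constants $c_p$ and $C_p$ depend only on $p$, and $C$ is absolute.

**Theorem 1.** *(Limit of Mutation) Let $K=2$, $L\ge2\mu$ and $B=G/(8\mu)$. If $p\ge2$, let $L_p\ge C_p\mu^pG^{1-p}$. Consider any $R$-round server in either of two settings:*

- *$0<\nu\le1/2$ and $d\ge1+16(R+1)/\nu^2$;*
- *$\nu=0$, the server's random seed takes at most $M$ values, and $d\ge M(R+1)+5$.*

*There are losses satisfying Assumptions 1–4, and a rounding rule, for which the following hold.*

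*(a) If $p=1$ and $R\ge1/(\eta E\mu)$, then*

$$\mathbb E F(\hat w)-F^\star\ge2^{-25}\,\frac{\kappa\eta G^2}{R}.$$

*(b) If $p\ge2$ and $R$ is large, then*

$$\mathbb E F(\hat w)-F^\star\ge\frac{c_p}{\mu}L_p^{\frac2{p+1}}\Big(\frac{\eta G^2}{ER}\Big)^{\frac{2p}{p+1}}.$$

**Theorem 2.** *(Convergence of Upstream Mutation) Let Assumptions 1–4 hold, with any $K$ and $d$. Let $R$ be large and $0\le\nu\le R^{-5}$.*

*(a) If $p=1$, a randomized server using at most $R$ rounds achieves*

$$\mathbb E F(\hat w)-F^\star\le C\,\frac{\kappa\eta EG^2\log^3R}{R}.$$

*(b) If $p\in\{2,3\}$, a deterministic server using at most $R$ rounds achieves*

$$F(\hat w)-F^\star\le\frac{C}{\mu}L_p^{\frac2{p+1}}\Big(\frac{\kappa\eta EG^2\log^2R}{R}\Big)^{\frac{2p}{p+1}}.$$

Both theorems apply when $\nu=R^{-5}$. For $p=1,2,3$, the minimax error over all servers, in the worst case over dimensions and client counts, is thus $\tilde\Theta(R^{-2p/(p+1)})$. By contrast, with $E=1$ and exact uploads the server sees gradients and can converge linearly. A second local step already rules this out. The proofs are in the Appendix.

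## Discussion

**Privacy Protection.** Theorem 1 lets the server read every upload, so it also holds under secure aggregation. Algorithm 1 needs individual uploads and is not compatible with secure aggregation.

**Communication Overhead.** Algorithm 1 exchanges one model in each direction per client and round, as FedAvg does. It is designed to establish tightness, and we have not tested it experimentally.

**Limitations.** The results do not cover decaying learning rates or local momentum, and Theorem 2 does not cover gradient noise. The dependence on $E$ is not settled, nor is the dependence on $\kappa$ for $p\ge2$. For even $K$, duplicating the two hard clients gives Theorem 1 only with $KR/2$ in place of $R$. We also leave open the exponent for $p\ge4$, and the case of exact uploads combined with unrestricted randomness.

## Conclusion

This paper studied all servers that steer fixed local gradient descent through the dispatched models. For convex losses with bounded gradients, a rotating gradient component can stay hidden for polynomially many rounds. Under the stated assumptions, this obstruction gives the optimal exponents $1$, $4/3$ and $3/2$ for Lipschitz first, second and third derivatives.

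## Appendix

Write $D_f(x,x')=f(x)-f(x')-\langle\nabla f(x'),x-x'\rangle$. Every convex $L$-smooth $f$ satisfies (Nesterov 2004, Theorem 2.1.5)

$$D_f(x,x')\ge\frac{\|\nabla f(x)-\nabla f(x')\|^2}{2L},\qquad \langle\nabla f(x)-\nabla f(x'),x-x'\rangle\ge\frac{\|\nabla f(x)-\nabla f(x')\|^2}{L}.\tag{3}$$

Since $\eta L\le1$, expanding the square gives

$$\|\phi(x)-\phi(x')\|^2\le\|x-x'\|^2-\eta\langle\nabla f(x)-\nabla f(x'),x-x'\rangle.\tag{4}$$

Hence $\phi$ and $\mathcal T$ are nonexpansive. The displacement $x-\mathcal T(x)=\eta\sum_{j<E}\nabla f(\phi^j(x))$ is therefore $\frac12$-Lipschitz, and its norm is at most $\tau G$.

### A. Proof of Theorem 1

Call a function *admissible* if it satisfies Assumptions 1, 2 and 4. The theorem follows by inserting the amplitudes of Lemmas 2 and 3 into Lemma 1.

**Lemma 1.** *In either setting of Theorem 1, an admissible hiding family of amplitude $\epsilon\le G/6$ yields an instance with expected error at least $\epsilon^2/(64\mu)$.*

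*Proof.* **The instance.** Fix a smooth function $h$ on $[0,\infty)$ with $h(s)=s^2$ on $[0,1]$, $0\le h''\le2$, and $h''=0$ on $[2,\infty)$. Put $H(w)=\mu B^2h(\|w\|/B)$. This function is convex, $2\mu$-smooth and $G/2$-Lipschitz, and it equals $\mu\|w\|^2$ on $\mathcal W$. By scaling, its derivative of order $p+1$ is bounded by $C_p\mu^pG^{1-p}$. The constant does not depend on $d$, because $H$ is radial and every line lies in a plane through the origin.

Let $\mathbf e$ be a unit vector and $U:\mathbb R^4\to\mathbf e^\perp$ a linear isometry. Define

$$f_1(w)=\Phi_k(\langle\mathbf e,w\rangle,U^\top w),\qquad f_2(w)=a(0)\langle\mathbf e,w\rangle+H(w).$$

Both losses are admissible, and $F$ is $\mu$-strongly convex on $\mathcal W$. By (H1), their gradients cancel at $w^\star=-\frac{\epsilon}{2\mu}Uu(0)\in\mathcal W$.

**Uninformative uploads.** Let $\mathcal T^0$ be local training on $f^0(w)=c(\langle\mathbf e,w\rangle)$. The phase of $w$ is the number $\theta$ with $t(\theta)=\langle\mathbf e,w\rangle$. Call $w$ *safe* if $|\theta|\le(k-2)E$ or $|\theta|\ge(k+2)E$. Each $w$ is unsafe for at most four values of $k$.

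Suppose that $w$ is safe and $U^\top w=0$. If $|\theta|\ge(k+2)E$, then (H2) gives $\mathcal T_1(w)=\mathcal T^0(w)$. Otherwise, we claim that after $j\le E$ steps the phase is $\theta+j$ and the hidden coordinate is

$$-\eta\epsilon\sum_{l<j}u(\theta+l).$$

By (2), this vector equals $zu(\theta+j)$ with $|z|\le\tau\epsilon\le\epsilon/L$. Thus (H1) applies at the next step, and the claim follows by induction. At $j=E$ the sum vanishes, so again $\mathcal T_1(w)=\mathcal T^0(w)$.

A general safe $w$ has the same phase as $w-UU^\top w$. The displacement of $\mathcal T^0$ is the same at both points, and that of $\mathcal T_1$ is $\frac12$-Lipschitz. Therefore

$$\|\mathcal T_1(w)-\mathcal T^0(w)\|\le\tfrac12\|U^\top w\|.\tag{5}$$

Our rounding rule makes client 1 upload $\mathcal T^0(w)$ whenever the tolerance allows it. All other uploads are exact.

**Coupling.** Consider the reference run of the server on $(f^0,f_2)$ with exact uploads. It does not depend on $k$ or $U$. Call it *good* if two conditions hold:

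- all $R$ models sent to client 1 are safe;
- these models and the output all satisfy $\|U^\top w\|\le\nu\|w\|$.

For uniform $k$, the first condition fails with probability at most $4R/n=1/4$. If $\nu>0$, choose $U$ uniformly. Then $\mathbb E\|U^\top w\|^2\le4\|w\|^2/(d-1)$ for each fixed $w$. By Markov's inequality and a union bound, the second condition fails with probability at most $1/4$. If $\nu=0$, choose the range of $U$ orthogonal to $\mathbf e$ and to the at most $M(R+1)$ relevant vectors from all seeds. In both settings, the run is good with probability at least $1/2$.

By (5) and induction on the rounds, a good reference run coincides with the actual run. Its output satisfies $\|U^\top\hat w\|\le\|\hat w\|/2$, so

$$\|\hat w-w^\star\|^2\ge\|\hat w\|^2-\|\hat w\|\|w^\star\|+\|w^\star\|^2\ge\tfrac34\|w^\star\|^2>\Big(\frac{\epsilon}{4\mu}\Big)^2.$$

The ball of radius $\epsilon/(4\mu)$ around $w^\star$ lies in $\mathcal W$. On its boundary $F-F^\star\ge\epsilon^2/(32\mu)$, and convexity extends this bound to its exterior. Averaging over $(k,U)$ gives a fixed instance with the stated error. ∎

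**Lemma 2.** *For $p=1$ and $R\ge1/(\tau\mu)$, there is an admissible hiding family with $\epsilon^2=2^{-19}\eta LG^2/R$.*

*Proof.* Put $\delta=G/(32nE)$ and $\delta'=\eta LG/16$. The condition on $R$ gives $\delta'\ge\kappa\delta$. Let $v=G/2-v_1-v_2$, where $v_1$ rises from zero with slope $\delta$ on $[-2nE,2nE]$, and $v_2$ rises from zero with slope $\delta'$ on $[-2E,2E]$. Both are continuous and have slope zero elsewhere. Each is at most $G/8$, so $v\in[G/4,G/2]$. By (1), $c''\le L/2$. Moreover,

$$-a'(\theta)\ge\delta\ \text{ for }|\theta|\le(n+3)E,\qquad -a'(\theta)\ge\kappa\delta\ \text{ for }|\theta|\le E.\tag{6}$$

Let $\chi(s)$ equal $1$ for $|s|\le kE$, equal $0$ for $|s|\ge(k+1)E$, and be linear in between. Set $q=\epsilon\chi u$ and $g_s=(-a(s),q(s))$. Define

$$\ell_s(t,y)=c(t(s))-a(s)(t-t(s))+\langle q(s),y\rangle,$$

$$P=\sup_{s\in\mathbb R}\Big(\ell_s+\frac{\|g_s\|^2}{2L}\Big),\qquad\Phi_k(x)=\min_{x'}\Big(P(x')+\frac L2\|x-x'\|^2\Big).$$

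The function $P$ is finite, because $\ell_s(t,y)\le c(t)+\epsilon\|y\|$. It is convex and $G$-Lipschitz, so its Moreau envelope $\Phi_k$ is admissible.

Suppose that a point $x$ satisfies

$$\ell_\theta(x)-\ell_s(x)\ge\frac{\|g_\theta-g_s\|^2}{2L}\quad\text{for all }s.\tag{7}$$

At $x'=x-g_\theta/L$, the term of $P$ with index $s$ equals $\ell_s(x)+(\|g_s-g_\theta\|^2-\|g_\theta\|^2)/(2L)$. By (7), it is largest at $s=\theta$. Hence $g_\theta\in\partial P(x')$, the point $x'$ attains the minimum defining $\Phi_k(x)$, and $\nabla\Phi_k(x)=g_\theta$.

It remains to verify (7) at the points $x=(t(\theta),y)$ in (H1) and (H2). Write $D=D_c(t(\theta),t(s))$. The left side of (7) is $D+\langle q(\theta)-q(s),y\rangle$. Since $c$ is $L/2$-smooth, (3) gives $D/2\ge(a(\theta)-a(s))^2/(2L)$. It therefore suffices to prove

$$\frac D2\ge\frac{\|q(\theta)-q(s)\|^2}{2L}+\langle q(s)-q(\theta),y\rangle.\tag{8}$$

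If both $|\theta|$ and $|s|$ are at least $(k+1)E$, the right side is zero. Otherwise, put $m=\min(|\theta-s|,E)$. We have

$$D=\int_s^\theta(a(s)-a(x))\,t'(x)\,dx,\qquad t'\ge\eta G/4.$$

By (6), the interval between $s$ and $\theta$ contains a subinterval of length $m$ on which $-a'\ge\delta$. Thus $D/2\ge\eta G\delta m^2/16$. When $\theta=0$, this bound improves by a factor $\kappa$.

For the right side of (8), we use

$$\|q(\theta)-q(s)\|\le\frac{7\epsilon m}{\sqrt E},\qquad|\langle q(s)-q(\theta),zu(\theta)\rangle|\le\frac{20\epsilon|z|m^2}{E},$$

where the second bound is needed only for $|\theta|\le(k-1)E$. For $|s-\theta|\le E$, the first bound follows from (2) and $|\chi'|\le1/E$. The second follows from (2) because $\chi(s)=\chi(\theta)=1$. For $|s-\theta|>E$, both follow from $\|q\|\le\epsilon$.

The right side of (8) is therefore at most $45\epsilon^2m^2/(LE)$ when $|z|\le\epsilon/L$, and at most $\kappa$ times this when $|z|\le\epsilon/\mu$. In all cases, (8) holds if

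$$\epsilon^2\le\frac{\eta LEG\delta}{720}=\frac{\eta LG^2}{368640\,R}.$$

Our choice of $\epsilon$ satisfies this inequality. ∎

**Lemma 3.** *For $p\ge2$ and large $R$, there is an admissible hiding family with $\epsilon=c_pL_p^{1/(p+1)}\big(\eta G^2/(ER)\big)^{p/(p+1)}$.*

*Proof.* **The visible part.** Fix a smooth nonincreasing $\bar v:\mathbb R\to[1/4,1/2]$ with slope $-1/32$ on $[-2,2]$ and slope zero outside $[-3,3]$. Put $v(\theta)=G\bar v(\theta/(nE))$, and let $\vartheta$ be the inverse of $t(\cdot)$. Then $\vartheta'\le4/(\eta G)$, and (1) gives

$$c''(t(\theta))\ge\frac1{16\tau n}\quad\text{for }|\theta|\le(n+2)E.\tag{9}$$

Since $v^{(j)}=O(n^{-j})$, each derivative of $c$ and $\vartheta$ of order at least two tends to zero uniformly as $R\to\infty$.

**The hidden part.** Fix a smooth $\bar\chi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,0]$ and $0$ on $[1,\infty)$. Put $q(s)=\bar\chi(|s|/E-k)\,u(s)$. Each derivative of $q$ is bounded by a constant depending only on its order. Choose an absolute constant $A\ge1+4\sup\|q''\|$, and define

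$$\Psi_0(\theta,x)=\max_{s\in\mathbb R}\Big(\langle q(s),x\rangle-\frac A2(s-\theta)^2\Big).$$

Then $|\Psi_0|\le\|x\|$. Also, $\Psi_0+A\theta^2/2$ is a maximum of affine functions and hence convex.

For $\|x\|<4$, the maximized expression has second derivative at most $-1$ in $s$. Its maximizer $s^*$ is the unique solution of $\langle q'(s),x\rangle=A(s-\theta)$. By the implicit function theorem, $\Psi_0$ is smooth in this region, with derivative bounds depending only on the order. Its first derivatives are

$$\nabla_x\Psi_0=q(s^*),\qquad\partial_\theta\Psi_0=A(s^*-\theta).\tag{10}$$

Fix a smooth even convex function $\varrho$ with $\varrho(s)=|s|$ for $|s|\ge1$. The function $\operatorname{smax}(\alpha,\beta)=\frac12(\alpha+\beta+\varrho(\alpha-\beta))$ is convex and nondecreasing in each argument. Adding a number to both arguments adds it to the value. Define

$$\Psi(\theta,x)=\operatorname{smax}\big(\Psi_0(\theta,x),\,3\|x\|-4\big).$$

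It follows that $\Psi+A\theta^2/2$ is convex. We have $\Psi=\Psi_0$ for $\|x\|\le3/4$, and $\Psi=3\|x\|-4$ for $\|x\|\ge5/2$. So $\Psi$ is smooth everywhere, and each derivative of positive order is bounded by a constant depending only on that order.

If $|\theta|\ge(k+1)E$ and $\|x\|<4$, then $s^*=\theta$ and $\Psi_0=0$. At these phases, $\Psi$ is therefore a convex function of $x$ alone.

**The loss.** Define

$$\Phi_k(t,y)=c(t)+\epsilon r\,\Psi(\vartheta(t),y/r),\qquad \epsilon r=\frac{\eta G^2}{272AEn},\qquad\epsilon=c_p'L_pr^p,$$

where $c'_p>0$ is small. These equations give the stated amplitude. As $R\to\infty$, the quantities $r$, $\epsilon$ and $\epsilon/r$ all tend to zero.

Where $|\vartheta(t)|>(k+1)E$, the Hessian of $\Phi_k$ is positive semidefinite by the preceding paragraph. Elsewhere, its quadratic form in direction $(\dot t,\dot y)$ is at least

$$\Big(c''-\epsilon r\big(A\vartheta'^2+|\partial_\theta\Psi||\vartheta''|\big)\Big)\dot t^2\ge\Big(\frac1{16\tau n}-\frac{17A\epsilon r}{\eta^2G^2}\Big)\dot t^2=0$$

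for large $R$, by (9). Hence $\Phi_k$ is convex.

For $1\le j\le p+1$ and large $R$, the chain rule bounds the $j$-th derivative of $\Phi_k-c$ by $C_j\epsilon r^{1-j}$. This tends to zero for $j=1,2$. For $j=p+1$, it is at most $L_p/2$ once $c'_p$ is small enough. Together with $|c'|\le G/2$ and the decay of the higher derivatives of $c$, this proves admissibility.

At a point of (H1), put $x=zu(\theta)/r$. For large $R$, we have $\|x\|\le\epsilon/(\mu r)<3/4$. By (2), $\langle q'(\theta),x\rangle=0$, so $s^*=\theta$, and (10) gives (H1). At a point of (H2), we have $s^*=\theta$ and $q(\theta)=0$, so (10) gives (H2). ∎

### B. Proof of Theorem 2

In this part, $n$ is the depth of Algorithm 1. Put

$$\beta_n=L_p^{1/(p+1)}(\tau G^2/n)^{p/(p+1)}.$$

**Lemma 4.** *Let $z_{j+1}=\phi(z_j)$, $g_j=\nabla f(z_j)$ and $\Gamma=\|g_0\|^2-\|g_E\|^2$. Then $\Gamma\ge0$, and for $0\le i,j\le E$,*

$$\|g_i-g_j\|^2\le\tau L\Gamma,\qquad D_f(z_i,z_j)\le\tau\Gamma.$$

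*Proof.* By (3),

$$\|g_j\|^2-\|g_{j+1}\|^2=2\langle g_j-g_{j+1},g_j\rangle-\|g_j-g_{j+1}\|^2\ge\frac{\|g_j-g_{j+1}\|^2}{\eta L}.$$

So the gradient norms are nonincreasing, and Cauchy–Schwarz gives the first bound. For $i\le l<j$,

$$2\langle g_i-g_j,g_l\rangle=\|g_i\|^2-\|g_j\|^2-\|g_i-g_l\|^2+\|g_j-g_l\|^2\le2\Gamma.$$

Since $z_i-z_j=\eta\sum_{i\le l<j}g_l$, we get $D_f(z_i,z_j)+D_f(z_j,z_i)=\langle g_i-g_j,z_i-z_j\rangle\le\tau\Gamma$. Both terms on the left are nonnegative. ∎

**Lemma 5.** *Suppose that uploads are exact and $\mathcal T(x_k)=x_{k-1}$ for all $k$. If $p=1$, the output of Algorithm 1 is within $\beta_n$ of $\nabla f(w)$ for every $n$. If $p\in\{2,3\}$, it is within $4\beta_n$ for large $n$.*

*Proof.* Consider iteration $m$ of Line 5, and apply Lemma 4 with $z_0=x_k$. Call the resulting quantity $\Gamma_m$. These trajectories join end to end, so $\sum_m\Gamma_m\le G^2$. Put $d_m=g_0-\frac1E\sum_{j<E}g_j$. Then $\|d_m\|^2\le\tau L\Gamma_m$, and

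$$x_k+(x_{k-1}-x_k)/E=z_1+\eta d_m.$$

Let $e_m=y-\phi(x_{k-1})$ after this iteration, with $e_0=0$. The error of the output is $\|e_n\|/\eta$. Write the dispatched model as $z_1+\rho_m\sigma$, where $\rho_m\ge0$ and $\|\sigma\|=1$. Since $\mathcal T$ commutes with $\phi$,

$$m\rho_m\sigma=(m-1)e_{m-1}+\eta d_m,\qquad e_m=\mathcal T(z_1+\rho_m\sigma)-\mathcal T(z_1).\tag{11}$$

Nonexpansiveness, induction and Cauchy–Schwarz give

$$\|e_m\|\le\rho_m\le\frac\eta m\sum_{i\le m}\|d_i\|\le\eta G\sqrt{\tau L/m}.\tag{12}$$

This proves the case $p=1$.

For $p\in\{2,3\}$, we show that curvature which permits a large error also contracts it. Put

$$r=\Big(\frac{\tau G^2}{L_pn}\Big)^{1/(p+1)},\qquad S_m=m\|e_m\|.$$

If $m\rho_m\le4r$, then $S_m\le4r$. Suppose instead that $m\rho_m>4r$. Let $\psi(s)=\langle\sigma,\nabla^2f(z_1+s\sigma)\sigma\rangle\ge0$. Its average $\lambda$ on $[0,\rho_m]$ equals $\psi(s_0)$ for some $s_0$ in that interval. By (4) for the first local step, and nonexpansiveness for the others, $\|e_m\|\le\rho_m(1-\eta\lambda/2)$. Combining this with (11) gives

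$$S_m\le m\rho_m-2\eta r\lambda\le S_{m-1}+\eta\langle d_m,\sigma\rangle-2\eta r\lambda.\tag{13}$$

Next, $\psi(s)\le2\lambda+L_p|s-s_0|^{p-1}$ for all $s$. For $p=2$, this follows from Lipschitz continuity. For $p=3$, it follows from $\psi\ge0$ and

$$\psi(s)+\psi(2s_0-s)\le2\psi(s_0)+L_3(s-s_0)^2.$$

The tangent plane of $f$ at $z_j$ lies below $f$ at $z_1\pm r\sigma$. Hence, by Lemma 4,

$$\pm r\langle g_j-g_1,\sigma\rangle\le D_f(z_1,z_j)+D_f(z_1\pm r\sigma,z_1)\le\tau\Gamma_m+\frac{r^2}2\big(2\lambda+L_p(r+\rho_m)^{p-1}\big).$$

Applying this to $g_0$ and to the average of the $g_j$ gives

$$\langle d_m,\sigma\rangle\le\frac{2\tau\Gamma_m}{r}+2r\lambda+L_pr(r+\rho_m)^{p-1}.$$

The terms in $\lambda$ cancel in (13). In both cases, $\max(S_m,4r)$ thus exceeds $\max(S_{m-1},4r)$ by at most $\eta\big(2\tau\Gamma_m/r+L_pr(r+\rho_m)^{p-1}\big)$. Summing over $m$ yields

$$\frac{\|e_n\|}{\eta}\le\frac{4r}{\eta n}+\frac{2\tau G^2}{rn}+\frac{L_pr}{n}\sum_{m=1}^n(r+\rho_m)^{p-1}.$$

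The first term is $o(\beta_n)$, and the second equals $2\beta_n$. By (12), $\frac1n\sum_m\rho_m^2\le\eta^2G^2(1+\ln n)/n=o(r^2)$. The third term is therefore $(1+o(1))L_pr^p=(1+o(1))\beta_n$. All these estimates are uniform in $f$, $w$ and $d$. ∎

**Inexact inversion and rounding.** Let $w\in\mathcal W$, $n\le R$ and $\xi=\eta G/(16R^3)$. Assumptions 2 and 3 imply $B\le G/\mu$. As long as upload errors are at most $\xi$, every dispatched model has norm at most $B+2R(\tau G+\xi)$. For large $R$, multiplying this bound by $\nu\le R^{-5}$ gives at most $\xi$. By induction, all upload errors are at most $\xi$.

Line 3 iterates a $\frac12$-contraction. Its fixed point solves $\mathcal T(x)=x_{k-1}$ and lies within $\tau G$ of the starting point. Therefore

$$\|\mathcal T(x_k)-x_{k-1}\|\le2^{-\Lambda}\tau G+2\xi\le4\xi.$$

By nonexpansiveness, the exact trajectory $x'_k=\mathcal T^{n-k}(x_n)$ satisfies $\|x'_k-x_k\|\le4n\xi$. Running Line 5 exactly on this trajectory changes the final $y$ by at most $5n\xi$. Also, $\|\nabla f(x_0')-\nabla f(w)\|\le4Ln\xi\le n\xi/\eta$.

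We can therefore apply Lemma 5 at $x'_0$ with an additional error of at most $10n\xi/\eta\le G/R^2$. For large $R$, this is at most $\beta_n$. After averaging over clients, the estimate of $\nabla F(w)$ has error at most $2\beta_n$ for $p=1$. For $p=2,3$ and large $n$, its error is at most $5\beta_n$. It costs $n(\Lambda+1)$ rounds.

**The outer iteration.** Start at $w_0=0$, and let $w_{s+1}$ be the projection of $w_s-\gamma_s\hat g$ onto $\mathcal W$, where $\gamma_s\le1/(4L)$. Suppose that, given the past, $\hat g$ estimates $\nabla F(w_s)$ with bias at most $b$ and mean squared error at most $V$. Put $Q_s=\mathbb E\|w_s-w^\star\|^2$ and $\Delta_s=\mathbb EF(w_s)-F^\star$. We use the inequalities

$$\begin{gathered}\langle\nabla F(w),w-w^\star\rangle\ge F(w)-F^\star+\tfrac\mu2\|w-w^\star\|^2,\\ \|\nabla F(w)\|^2\le2L(F(w)-F^\star),\qquad 2b\|w-w^\star\|\le\tfrac\mu2\|w-w^\star\|^2+\tfrac{2b^2}\mu\end{gathered}$$

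for $w\in\mathcal W$. Expanding the squared distance then gives the standard recursion

$$Q_{s+1}\le\Big(1-\frac{\gamma_s\mu}2\Big)Q_s-\gamma_s\Delta_s+\frac{2\gamma_sb^2}\mu+2\gamma_s^2V.\tag{14}$$

**Part (b).** Take $S=\lceil16\kappa\ln R\rceil$ outer steps with $\gamma_s=1/(4L)$ and depth $n=\lfloor R/(S(\Lambda+1))\rfloor$. Then (14) holds with $V=b^2=25\beta_n^2$. Output the average of $w_0,\dots,w_{S-1}$ with weights $(1-\frac1{8\kappa})^{-s-1}$. Telescoping (14) and using convexity gives

$$F(\hat w)-F^\star\le4LB^2e^{-S/(8\kappa)}+\frac{3b^2}\mu\le\frac{4LB^2}{R^2}+\frac{75\beta_n^2}{\mu}.$$

For large $R$, we have $n\ge R/(C\kappa\log^2R)$, and the first term is of lower order. This proves (b).

**Part (a).** Let $J$ be the largest integer with $2^J(J+2)(\Lambda+1)\le R/2$. Take $S=2^J\ge R/(C\log^2R)$ outer steps. For each step, draw an independent level $l\in\{0,\dots,J\}$ with $\Pr(l\ge j)=2^{-j}$ for $0\le j\le J$. Compute the averaged estimates $\hat g_0,\dots,\hat g_l$ at depths $1,2,\dots,2^l$, in this order, and use

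$$\hat g=\hat g_0+\sum_{j=1}^l2^j(\hat g_j-\hat g_{j-1}).$$

Rounding depends only on the messages sent so far, so $\hat g_j$ is the same for all $l\ge j$. The conditional mean of $\hat g$ is therefore $\hat g_J$, and we may take $b^2=4\beta_1^2/S$.

Since $\|\hat g_j-\nabla F(w_s)\|\le2\beta_12^{-j/2}$, summing a geometric series gives $\|\hat g-\nabla F(w_s)\|\le C\beta_12^{l/2}$. As $\mathbb E2^l=1+J/2$, we may take $V=C(J+2)\beta_1^2$.

Let $\gamma_s=4/(\mu(s+16\kappa))$, and output the average of $w_0,\dots,w_{S-1}$ with weights $s+16\kappa-1$. Multiply (14) by $(s+16\kappa-1)/\gamma_s$ and sum. The distance terms telescope, and the total weight is at least $S^2/2$. Hence, for large $R$,

$$\mathbb EF(\hat w)-F^\star\le\frac{128\mu\kappa^2B^2}{S^2}+\frac{2b^2}\mu+\frac{16V}{\mu S}\le C\,\frac{\kappa\tau G^2\log^3R}{R}.$$

The number of rounds depends only on the levels, and its expectation is at most $S(J+2)(\Lambda+1)\le R/2$. To enforce the budget, the server draws all levels in advance, conditioned on a total cost of at most $R$. By Markov's inequality, this event has probability at least $1/2$. The error is nonnegative, so conditioning at most doubles its expectation. This proves (a). ∎
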